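# The Worst-Case Familywise Error of Ordinal-Utility Mining on Disjoint Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

SPUR (Tran, Fukuchi, Akimoto and Sakuma, KDD 2020) mines significant patterns under a preference order. Its familywise error rate (FWER) guarantee assumes that the p-values of true and false null hypotheses are independent, which was claimed to hold for Fisher's exact tests of disjoint patterns. We show that this claim fails and determine what the failure costs.

We consider one-sided Fisher tests of disjoint patterns, two independent samples of fixed sizes, and a level $\alpha\to0$. Put $L=\ln(1/\alpha)$. Without Tarone's trick, the worst-case FWER of SPUR over all pattern sets, orders and sample sizes is $\Theta(\alpha\sqrt L)$. The lower bound holds for every procedure whose output is always at least as useful as SPUR's. In large samples, SPUR's worst case falls to $(1+o(1))\alpha\ln L$. Over all deterministic procedures that are valid under the independence assumption alone, the worst case is $(\frac12+o(1))\alpha L/\ln L$. With Tarone's trick as published, SPUR has worst-case FWER 1 at every level.

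## 1 Introduction

Significant pattern mining looks for patterns associated with a class label while bounding the chance of any false discovery. Users often prefer some discoveries to others, such as a cheap treatment to an expensive one. Tran et al. [1] model this by a partial order. Their procedure SPUR repeatedly rejects the most significant hypothesis, ignores the less useful ones, and passes the saved significance budget to the rest.

SPUR's thresholds thus depend on the p-values of false hypotheses, and its analysis assumes that these are independent of the p-values of true hypotheses. Section 3.3 of [1] asserts this for Fisher's exact test when no transaction matches two patterns. All the real-data experiments in [1] use such patterns.

However, disjoint patterns still share the class totals. If a null pattern receives too many positive transactions by chance, fewer remain for the other patterns. Their p-values can then steer the budget toward the pattern that was lucky. We ask how much of SPUR's guarantee can be recovered, by SPUR or by any other method.

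There are two difficulties. First, a lower bound needs a fixed preference order that redirects the budget in many different ways, although an order only lets a discovery remove what lies below it. We overcome this with parity constraints. Second, an upper bound should not grow with the number of patterns. We obtain one by showing that all the dependence passes through a single count.

For one-sided Fisher tests of disjoint patterns with fixed class sizes, and with $L=\ln(1/\alpha)\to\infty$, we prove the following.

- Every procedure that is always at least as useful as level-$\alpha$ SPUR has FWER at least $\alpha\sqrt L/50$ on some instance.
- SPUR without Tarone's trick has FWER at most $(2+o(1))\alpha\sqrt L$. Its worst case is $(1+o(1))\alpha\ln L$ when the true nulls are expected to cover at least $2L^2$ transactions of each class.
- Among deterministic procedures valid under the independence assumption alone, the worst case is $(\frac12+o(1))\alpha L/\ln L$.

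We also show that the published use of Tarone's trick fails at every level, for a separate reason.

Sections 2–4 give the background and the problem. Section 5 describes the hard instance, and Section 6 states the results. Section 7 gives a five-pattern counterexample at $\alpha=0.05$. Proofs are in the appendices.

## 2 Related Work

The Bonferroni and Holm [2] procedures are valid under any dependence, so our examples do not affect them. Tarone's trick [3] discounts hypotheses that cannot reach significance, and LAMP [4] brought it to pattern mining.

The closest work is [1], whose problem, procedure and utility comparison we use. Independence between true and false nulls also underlies the subfamilywise procedures of Webb and Petitjean [5] and Webb and van der Laan [6]. Like those analyses, ours views the thresholds as functions of the false-null p-values. We know of no earlier bound on the cost of this assumption for disjoint patterns.

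Chi, Ramdas and Wang [7] bound the inflation of the Simes and Benjamini–Hochberg procedures under negative dependence, by factors independent of the number of hypotheses. Our bounds are similar in spirit, but concern procedures that move budget between hypotheses.

The quantity $\sum_s w(s)$ in our upper bounds is a form of exponentiated maximal leakage [8]. Its use to correct an adaptively chosen test is due to Esposito, Gastpar and Issa [9]. Our contribution is to estimate it sharply and uniformly over patterns, and to give matching constructions.

## 3 Preliminaries

### 3.1 Testing disjoint patterns

Let $H$ be a finite set of patterns, identified with their null hypotheses. Each transaction matches at most one pattern. We observe $n_1\ge1$ positive and $n_0\ge1$ negative transactions, all independent, and put $n=n_0+n_1$. A transaction of class $y$ matches $h$ with probability $q_h^y$, and matches nothing with the remaining probability. This is also the law of an i.i.d. labelled dataset given its labels.

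The true nulls are $T=\{h:q_h^0=q_h^1\}$, and $F=H\setminus T$. Suppose $h$ has $a_h$ positive and $b_h$ negative matches, and let $n_h=a_h+b_h$. Its one-sided Fisher p-value is

$$p_h=\sum_{a\ge a_h}\binom{n_1}{a}\binom{n_0}{n_h-a}\Big/\binom{n}{n_h}.$$

For $h\in T$ it is *valid*, meaning that $\Pr[p_h\le u]\le u$ for all $u\ge0$. If $n_1$ is fixed and $n_0\to\infty$, then almost surely

$$p_h\longrightarrow \Pr[\mathrm{Bin}(n_1,q_h^0)\ge a_h]\le\binom{n_1}{a_h}(q_h^0)^{a_h}.\tag{1}$$

The FWER of a rejection set $R$ is $\Pr[R\cap T\neq\emptyset]$.

### 3.2 SPUR

Let $\preceq$ be a partial order on $H$, with larger meaning more useful. Start from $H_1=H$. At step $t$, let $h_t$ have the smallest p-value in $H_t$. Reject it if

$$p_{h_t}|H_t|+\sum_{i<t}p_{h_i}\bigl(|H_i|-|H_{i+1}|-1\bigr)\le\alpha,\tag{2}$$

and continue with $H_{t+1}=\{h\in H_t:h\not\preceq h_t\}$. Stop when (2) fails or no candidate remains. Incomparable hypotheses are kept, as the text and the utility theorem of [1] require.

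We call this *plain SPUR*. It is the version without Tarone's trick in Section 5.2 of [1]. We call the full version *Tarone-SPUR* and recall it in Appendix B.3.

### 3.3 The independence assumption

**Definition 3.1.** A deterministic function of the p-values and the margins $n_0,n_1,(n_h)_{h\in H}$ is *independence-valid at level $\alpha$* if the following holds. Fix any margins and any $T\subseteq H$. Its FWER is at most $\alpha$ under every law on the attainable p-values for which

1. each $p_h$ with $h\in T$ is valid, and
2. the vector $(p_h)_{h\in T}$ is independent of the vector $(p_h)_{h\notin T}$.

Dependence among the true nulls is unrestricted, as in [1]. Plain SPUR is independence-valid by Lemma A.2.

## 4 Problem setting

An *instance* consists of $H$, $\preceq$, $q^0$, $q^1$, $n_0$ and $n_1$. A procedure sees $H$, the order and the data.

**Definition 4.1 (Utility comparison [1]).** A set $R'$ is *at least as useful* as $R$ if every $h\in R$ satisfies $h\preceq h'$ for some $h'\in R'$. One procedure is at least as useful as another if this holds for their outputs on every input.

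Our main question is how small the worst-case FWER can be for a procedure at least as useful as plain SPUR at level $\alpha$.

Throughout, $L=\ln(1/\alpha)$. Unless stated otherwise, asymptotics refer to $\alpha\to0$ and are uniform over instances.

## 5 Proposed construction

### 5.1 The parity instance

Let $K=\lfloor\frac23\sqrt L\rfloor$ and $n_1=K$. A nonzero vector $y\in\mathbb F_2^K$ has *level* $j\in\{0,\dots,K-1\}$ if its last nonzero coordinate is coordinate $j+1$.

**Targets.** For each $y$ of level $j$, create $m_j=2^{3K-2j}$ true null patterns. Each has probability $\pi_j$ in both classes, where

$$\binom Kj\pi_j^{K-j}=\frac{\alpha}{4m_j}.\tag{3}$$

There are fewer than $2^{3K+1}$ targets, and $\pi_j\le\alpha^{1/K}\le e^{-9K/4}$. Since $e^{9/4}>8$, their total probability $\Pi$ satisfies $K\Pi\to0$.

**Marks.** For each $x\in\mathbb F_2^K$, create two patterns and designate one as *active*. The active marks share the remaining positive-class probability $1-\Pi$ equally and have negative-class probability zero. Inactive marks have probability zero in both classes, so they are true nulls. Their only role is to stop a competing procedure from safely reporting a pattern that never occurred.

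**Order.** A mark of $x$ lies above a target of $y$ exactly when $\langle x,y\rangle=1$ in $\mathbb F_2$. There are no other strict relations.

Call $x_1,\dots,x_j$ *regular* if their first $j$ coordinates form an invertible matrix. The empty sequence is regular.

**Lemma 5.1.** Let $j<K$. After marks of regular vectors $x_1,\dots,x_j$ are rejected, at most $3m_j$ candidates remain. Exactly $m_j$ of them are targets of level $j$.

*Proof.* Appendix A.1.

### 5.2 An intuitive explanation

Suppose $j$ positive transactions match marks and the other $K-j$ match one target. The marks have negligible p-values, so SPUR rejects them almost for free. By Lemma 5.1, a constant share of the budget then goes to targets of level $j$. These are exactly the targets calibrated to become significant with $K-j$ positives.

Each of the $K$ values of $j$ therefore contributes an error probability of order $\alpha$. The construction uses $e^{\Theta(K)}$ targets of probability up to $\alpha^{1/K}$, and this limits $K$ to order $\sqrt L$.

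## 6 Theoretical analysis

### 6.1 Limit on utility

**Theorem 6.1 (Lower bound).** For all sufficiently small $\alpha$, every procedure at least as useful as plain SPUR at level $\alpha$ has FWER at least $\alpha\sqrt L/50$ on some instance. The procedure may be randomized and may use the entire dataset.

*Proof.* Appendix A.1.

### 6.2 FWER guarantee

**Theorem 6.2 (Upper bound).** On every instance, plain SPUR has FWER at most $(2+o(1))\alpha\sqrt L$. For every $\alpha\in(0,1)$, its FWER is also at most $\alpha(1+\ln|H|)$.

*Proof.* Appendix A.2.

The proof calls a true null *heavy* if it holds more than a fraction $1/M$ of the total support of the true nulls. The heavy nulls contribute about $\alpha\ln M$, by a monotonicity argument. Each light null can move the shared count only slightly, and together they contribute about $\alpha L/\ln(ML)$. The two terms balance at $M=e^{\sqrt L}$.

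Substituting into the two theorems shows that lowering SPUR's level is an optimal repair, up to a constant factor in the level.

**Corollary 6.3.** Let $\beta$ be sufficiently small and put $\beta'=\beta/\sqrt{\ln(1/\beta)}$. Plain SPUR at level $\beta'/3$ has FWER at most $\beta$ on every instance. No procedure with this guarantee is at least as useful as plain SPUR at level $51\beta'$.

The parity instance has few positive transactions. In large samples the inflation is much smaller, but still unbounded.

**Theorem 6.4 (Large samples).** Over instances with $\min(n_0,n_1)\sum_{h\in T}q_h^0\ge2L^2$, the supremum of the FWER of plain SPUR is $(1+o(1))\alpha\ln L$. The lower bound holds for total orders and arbitrarily large class sizes.

*Proof.* Appendix B.1.

### 6.3 Other procedures

The next result gives the cost of the independence assumption itself.

**Theorem 6.5.** Over all instances and all procedures that are independence-valid at level $\alpha$, the supremum of the FWER is

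$$\left(\tfrac12+o(1)\right)\frac{\alpha L}{\ln L}.$$

*Proof.* Appendix B.2.

This covers any independence-valid use of Tarone's trick. The published use is not of this kind, because a hypothesis that becomes testable late is charged only for later increases of the threshold.

**Proposition 6.6.** Tarone-SPUR rejects everything that plain SPUR rejects. For every $\alpha\in(0,1)$, the supremum of its FWER over instances is 1.

*Proof.* Appendix B.3.

## 7 Numerical example

Our lower-bound constants matter only for very small $\alpha$, but the failure already occurs at $\alpha=0.05$. Take $n_1=2$ and five patterns ordered as $g\succ f\succ h_1\succ h_2\succ h_3$.

| | $g$ | $f$ | each $h_i$ |
|---|---|---|---|
| $q^1$ | 0.025 | 0.678 | 0.099 |
| $q^0$ | 0.025 | 0 | 0.099 |

Let $n_0\to\infty$ and apply (1). If both positives match the same true null, its limiting p-value is at most $0.099^2<0.05/5$, so it is rejected.

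If one positive matches $f$ and the other matches $g$, then $f$ is rejected at vanishing cost and only $g$ remains. Its limiting p-value is $1-0.975^2<0.05$, so it is rejected too.

The limiting FWER of either version of SPUR is therefore at least

$$3(0.099)^2+(0.025)^2+2(0.025)(0.678)=0.063928.$$

Conditioning on the supports cannot rescue the guarantee, since a conditional bound of $0.05$ would average to an unconditional one.

## 8 Conclusion

For one-sided Fisher tests of disjoint patterns with fixed class sizes, no procedure matches SPUR's utility at its nominal level once that level is small. A reduction of the level by a factor of order $\sqrt{\ln(1/\alpha)}$ is necessary, and it suffices for plain SPUR with any number of patterns. We have not determined the sharp constant in this factor, SPUR's worst case for two-sided tests, or lower bounds averaged over random class sizes.

## Appendix A: Proofs of Theorems 6.1 and 6.2

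### A.1 The lower bound

*Proof of Lemma 5.1.* A target of $y$ survives exactly when $y$ is orthogonal to $x_1,\dots,x_j$. By regularity, the last $K-j$ coordinates of such a $y$ are free and determine the first $j$. So no vector of level below $j$ survives, and exactly $2^{i-j}$ vectors of each level $i\ge j$ survive. The surviving targets number $\sum_{i\ge j}2^{i-j}m_i<2m_j$. The marks number $2^{K+1}\le m_j$. ∎

*Proof of Theorem 6.1.* For $0\le j<K$, let $E_j$ be the event that

- exactly $j$ positives match marks, and their vectors are regular;
- the other $K-j$ positives all match one surviving target of level $j$.

A uniform $j\times j$ matrix over $\mathbb F_2$ is invertible with probability $\gamma_j=\prod_{i=1}^j(1-2^{-i})>0.288$. By (3),

$$\Pr[E_j]=\binom Kj(1-\Pi)^j\gamma_j\,m_j\pi_j^{K-j}=(1-\Pi)^j\gamma_j\frac\alpha4.$$

The events are disjoint, so their union has probability at least $(0.048-o(1))\alpha\sqrt L$.

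Fix $\alpha$ and let $n_0\to\infty$. On $E_j$, (1) shows that the $j$ observed marks have p-values tending to zero. The target matched by positives has limiting p-value in $(0,\alpha/(4m_j)]$. All other p-values equal 1.

Marks are maximal, so none is ignored, and SPUR rejects the $j$ observed marks first. At the next step, Lemma 5.1 bounds the limit of the left side of (2) by $3\alpha/4$. Hence SPUR rejects the target with conditional probability tending to 1.

When this happens, a procedure at least as useful must report either that target, which is an error, or a mark above it. Such a mark has $\langle x,y\rangle=1$, where $y$ is the target's vector. Thus $x\notin\{x_1,\dots,x_j\}$, and neither mark of $x$ occurs in the data.

Now choose the active marks independently and uniformly at random. Given the data and the procedure's own randomness, a mark of an unobserved vector is inactive with probability $1/2$. For large $n_0$, the FWER averaged over these choices is therefore at least $(0.024-o(1))\alpha\sqrt L$. Some choice attains at least the average. ∎

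### A.2 The upper bound

Put $S=\sum_{h\in T}a_h$ and $N=\sum_{h\in T}n_h$.

**Lemma A.1 (One shared count).** The data can be generated together with a $\sigma$-field $\mathcal G$ that determines $(n_h)_{h\in T}$, such that given $\mathcal G$:

1. the counts $(a_h)_{h\in T}$ arise by placing $n_1$ positive labels uniformly among the $n$ transactions, so every true-null p-value is valid;
2. for $f\in F$, the counts $a_f,b_f$ are functions of $S$, and $p_f$ is nondecreasing in $S$.

*Proof.* First give each transaction a value in $T\cup\{*\}$, where $*$ means that it matches no true null. These values are i.i.d. across both classes. Independently, draw for each class an i.i.d. list from its pattern law conditioned on $*$. Fill in the starred transactions of that class from its list, in order. (If $*$ has probability zero, the lists are arbitrary.) Let $\mathcal G$ be generated by the lists and $(n_h)_{h\in T}$. Exchangeability gives part 1.

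The data use the first $n_1-S$ entries of the positive list and the first $n_0-N+S$ entries of the negative list. So $a_f$ is nonincreasing and $b_f$ is nondecreasing in $S$.

If $a_f=0$, then $p_f=1$. Otherwise $p_f$ is the probability that at most $b_f$ negatives precede the $a_f$-th positive in a random ordering of the labels. This gives part 2. ∎

For $h\in T$, define

$$e_h=\min\{p_f:f\in F,\ f\succeq h\},\qquad \min\emptyset=1.$$

Let $\tau$ be the largest $u\in[0,1]$ with $\sum_{h\in T}\min(e_h,u)\le\alpha$, and put $u_h=\min(e_h,\tau)$. The thresholds $u_h$ depend only on $(p_f)_{f\in F}$, and they sum to at most $\alpha$.

**Lemma A.2.** If plain SPUR rejects a true null, then $p_h\le u_h$ for some $h\in T$.

*Proof.* Let $h=h_t$ be the first true null rejected. Any $f\succeq h$ with $p_f<p_h$ would have been removed before step $t$, and by transitivity $h$ would have been removed too. So $p_h\le e_h$.

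A true null $g$ ignored at step $i<t$ has $e_g\le p_{h_i}$, because $h_i\in F$. Hence $\sum_{g\in T}\min(e_g,p_h)$ is at most the left side of (2), which is at most $\alpha$. So $p_h\le\tau$. ∎

For the rest of this appendix we condition on $\mathcal G$. Then $e_h$, $\tau$ and $u_h$ are functions of the value $s$ of $S$, and $e_h(s)$ is nondecreasing. Let $u_h^*=\max_su_h(s)$.

**Lemma A.3.** The $i$-th largest of the numbers $u_h^*$ is at most $\alpha/i$.

*Proof.* Fix $u>0$ such that some $u_h^*\ge u$. Let $s_0$ be the largest $s$ with $\tau(s)\ge u$. If $u_h(s)\ge u$, then $s\le s_0$ and $e_h(s_0)\ge e_h(s)\ge u$, so $u_h(s_0)\ge u$. Since $\sum_hu_h(s_0)\le\alpha$, at most $\alpha/u$ hypotheses have $u_h^*\ge u$. ∎

We use three published facts. A hypergeometric variable is distributed as a sum of independent Bernoulli variables [10]. Such a sum is unimodal, with a mode at the floor or ceiling of its mean [11]. Its point probabilities are at most $1/(2\sigma)$, where $\sigma$ is its standard deviation [12, Theorem 1].

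**Lemma A.4.** Suppose hypergeometric variables $Y_i$ have means in an interval of length $\ell$ and standard deviations in $[\sigma_-,\sigma_+]$. Then

$$\sum_y\max_i\Pr[Y_i=y]\le(\ell+2\sigma_++5)\min\Bigl\{1,\frac1{2\sigma_-}\Bigr\}+16.$$

*Proof.* The integers within distance $d_0=\sigma_++2$ of the interval give the first term.

Suppose $y$ is at distance $d\ge2$ from the mean of $Y_i$. At least $d/2$ integers lie between $y$ and the point halfway to the mean. By unimodality, each is at least as likely as $y$. Chebyshev's inequality then gives $\Pr[Y_i=y]\le8\sigma_+^2/d^3$. So the remaining integers contribute at most $16\sigma_+^2\sum_{j\ge0}(d_0+j)^{-3}\le16$. ∎

Call $h\in T$ *light* if $n_h\le N/M$, and *heavy* otherwise. Fewer than $M$ nulls are heavy. Put $\mu=N\min(n_0,n_1)/n$.

**Lemma A.5 (Light patterns).** Let $L/\ln^2L\le M\le e^{\sqrt L}$ and $k=L/\ln(ML)$. For small $\alpha$, there are events $G_h$ and numbers $w(s)\ge0$ such that:

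- **(a)** $\sum_{h\text{ light}}\Pr[G_h^c]\le\alpha$;
- **(b)** $\Pr[G_h,\ p_h\le u,\ S=s]\le u\,w(s)$ for every light $h$, every $u\ge0$ and every $s$;
- **(c)** $\sum_sw(s)\le(1+o(1))k$;
- **(d)** $\sum_sw(s)=O(\sqrt{\ln L})$ if $M=L$ and $\mu\ge L^2$.

*Proof.* We use only that $p_h$ is valid and determined by $a_h$. We may therefore exchange the classes and assume $n_1\le n_0$. Put $\rho=N/n$ and $\phi=1-\rho$, so that $\mu=\rho n_1$. If $\rho\phi=0$, then $S$ is constant and the claims are immediate. Assume $\rho\phi>0$, and take $\alpha$ small enough that $M\ge4$.

*Truncation.* A light $h$ has $\mu_h:=\mathrm E a_h\le\mu/M$. Put $c=L/\ln L$, and define $\lambda>0$ and $D$ by

$$e^\lambda-1-\lambda=\frac{Mc}{\mu},\qquad D=\frac{L+c+\ln(4M)}\lambda=(1+o(1))\frac L\lambda.$$

Since $e^\lambda-1-\lambda$ is at most $e^\lambda$, and at most $\lambda^2$ when $\lambda\le1$,

$$\lambda\ge\ln(Mc/\mu),\qquad\lambda\sqrt\mu\ge\min\{\sqrt\mu,\sqrt{Mc}\}.\tag{4}$$

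Let $G_h=\{|a_h-\mu_h|<D\}$. As $a_h$ is a Bernoulli sum, $\mathrm E e^{\pm\lambda(a_h-\mu_h)}\le\exp(\mu_h(e^\lambda-1-\lambda))$. By convexity,

$$\mathrm E[\cosh(\lambda(a_h-\mu_h))-1]\le e^{cM\mu_h/\mu}-1\le e^cM\mu_h/\mu.$$

These bounds sum to at most $Me^c$, while $\cosh(\lambda D)-1\ge Me^c/\alpha$. Markov's inequality gives (a).

Let $w(s)$ be the maximum of $\Pr[S=s\mid a_h=x]$ over light $h$ and possible values $x$ with $|x-\mu_h|<D$. Set $w(s)=0$ if there are no such pairs. Summing over $x$ gives (b).

*Conditional laws.* Given $a_h=x$, put $z=n_1-x$ and $\phi_h=(n-N)/(n-n_h)$. Then $n_1-S$ is hypergeometric with mean

$$z\phi_h=n_1\phi-\phi_h(x-\mu_h)\tag{5}$$

and variance $z\phi_h(1-\phi_h)(n-n_h-z)/(n-n_h-1)$.

We have $\phi\le\phi_h\le\min(1,4\phi/3)$, $\ 3\rho/4\le1-\phi_h\le\rho$, and $n-n_h-z\ge n/4$. Therefore

$$\tfrac3{16}\rho\phi z\le\mathrm{Var}(S\mid a_h=x)\le\tfrac43\rho\phi z.\tag{6}$$

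Write $\Lambda=\ln(ML)$, and note that $k=L/\Lambda\ge\sqrt L/2$.

*Case $\mu\le\ln L$.* By (4), $\lambda\ge\Lambda-2\ln\ln L$, so $D\le(1+o(1))k$. The means (5) lie in an interval of length $D+\mu$, and the variances are at most $4\mu/3$. Lemma A.4 gives $\sum_sw(s)\le D+O(\ln L)$, which proves (c).

*Case $\mu>\ln L$.* We split the pairs $(h,x)$ into groups and apply Lemma A.4 to each.

Pairs with $z>n_1/2$ have variances of order $\phi\mu$, by (6). Their means lie in an interval of length $8\phi D/3$. They contribute $O(1+D/\sqrt\mu)$.

A pair with $z\le n_1/2$ has $x-\mu_h\ge n_1/4$, so such pairs exist only if $n_1<4D$. Those with $z=0$ contribute at most 1. Group the others by $z\in(Z/2,Z]$, where $Z=n_1/2,n_1/4,\ldots$ and $Z\ge1$. Within a group the means lie in $[0,4\phi Z/3]$ and the variances are of order $\rho\phi Z$. The group thus contributes $O(\sqrt{Z/\rho})$. These terms sum to $O(\sqrt{n_1/\rho})=O(n_1/\sqrt\mu)=O(D/\sqrt\mu)$.

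Altogether,

$$\sum_sw(s)=O\Bigl(1+\frac L{\lambda\sqrt\mu}\Bigr).\tag{7}$$

If $\mu\le\sqrt M$, then (4) gives $\lambda\ge\Lambda/2$, and $\sqrt\mu>\sqrt{\ln L}$. If $\mu>\sqrt M$, then (4) gives $\lambda\sqrt\mu\ge M^{1/4}$, while $\Lambda\le3\ln M$. In both cases (7) is $o(k)$, which proves (c).

Under the conditions of (d), (4) gives $\lambda\sqrt\mu\ge L/\sqrt{\ln L}$, so (7) also proves (d). ∎

*Proof of Theorem 6.2.* By Lemma A.2, the FWER given $\mathcal G$ is at most

$$\sum_{h\text{ heavy}}\Pr[p_h\le u_h^*]+\sum_{h\text{ light}}\Pr[G_h^c]+\sum_s\sum_{h\text{ light}}\Pr[G_h,\ p_h\le u_h(s),\ S=s].$$

By Lemmas A.3 and A.5 and the bound $\sum_hu_h(s)\le\alpha$, this is at most

$$\alpha\Bigl(2+\ln M+\sum_sw(s)\Bigr).\tag{8}$$

Take $M=e^{\sqrt L}$, apply (c), and average over $\mathcal G$. For the second assertion, bound the conditional FWER by $\sum_{h\in T}u_h^*$ and use Lemma A.3. ∎

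## Appendix B: Other proofs

### B.1 Proof of Theorem 6.4

*Upper bound.* The variable $N$ is binomial with mean at least $4L^2$. By the Chernoff bound, it falls below half its mean with probability at most $e^{-L^2/2}\le\alpha$. Otherwise $\mu\ge L^2$. Then (8), with $M=L$ and Lemma A.5(d), gives $\alpha(\ln L+O(\sqrt{\ln L}))$.

*Construction.* Fix $\varepsilon\in(0,1/2)$ and let $K=\lfloor(1-\varepsilon)\ln L/\ln(1+\varepsilon)\rfloor$. Take blocks $B_i$ of $\lceil(1+\varepsilon)^i\rceil$ true nulls, and false nulls $f_i$, totally ordered as

$$B_1\succ f_1\succ\dots\succ B_K\succ f_K.$$

Let $U_i$ be the number of patterns strictly above $f_i$. Then $|H|=O(L^{1-\varepsilon})$, and $|B_i|/U_i\to\varepsilon/(1+\varepsilon)$ as $i\to\infty$.

Put $z=\sqrt{2L}$ and $\Delta=\ln L$. Specify $q^0$ through $v_h^2=q_h^0/(1-q_h^0)$, with

$$v_{f_l}=(2K)^{-1/2},\qquad v_h=2i\Delta\sqrt{2K}/z\quad(h\in B_i).$$

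The total probability is at most $\frac12+o(1)$. Finally, let

$$q^1_{f_l}=q^0_{f_l}+d_l\sqrt{q^0_{f_l}(1-q^0_{f_l})/n_1},\qquad d_l=z+(2l+1)\Delta.$$

For fixed $\alpha$, let $n_0\to\infty$ and then $n_1\to\infty$. By (1) and the multinomial central limit theorem, the p-values converge jointly in law to $\bar\Phi(Z_h)$, where $\bar\Phi$ is the standard normal upper tail. The vector $Z$ is Gaussian with unit variances and covariances $-v_hv_g$. Its mean is 0 on $T$ and $d_l$ at $f_l$.

Define $z_i$ by $\bar\Phi(z_i)=(1-\varepsilon)\alpha/U_i$, so that $z_i=z+o(1)$ uniformly in $i$. For $h\in B_i$, let

$$A_h=\{Z_h>z_i,\quad Z_{f_l}>z+1\text{ for }l\ge i,\quad Z_{f_l}<z-1\text{ for }l<i\}.$$

*SPUR errs on $A_h$.* For small $\alpha$, this event gives $p_{f_l}\le\alpha e^{-z}$ for $l\ge i$ and $p_{f_l}>\alpha$ for $l<i$. Also $|H|e^{-z}\le\varepsilon$.

Suppose no true null is rejected. Then only patterns $f_l$ with $l\ge i$ are rejected, so $h$ remains a candidate and (2) must fail at some step $t$. If $f_i\in H_t$, the left side of (2) is at most $|H|\alpha e^{-z}\le\alpha$. Otherwise $f_i$ was rejected, so $|H_t|\le U_i$ and the left side is at most $U_ip_h+\varepsilon\alpha\le\alpha$. Both cases contradict the failure of (2).

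*Probability.* Given $Z_h>z_i$, we have $|Z_h-z|\le1$ with probability $1-o(1)$. Given any such value of $Z_h$, the variable $Z_{f_l}$ is normal with variance at most 1 and mean

$$d_l-2i\Delta Z_h/z=z+(2(l-i)+1)\Delta+o(1).$$

A union bound over $l$ gives $\Pr[A_h]=(1-o(1))(1-\varepsilon)\alpha/U_i$, uniformly in $h$.

For two negatively correlated, jointly normal variables, a joint upper-tail probability is at most the product of the marginal ones [13]. So the pairwise intersections of the $A_h$ have total probability at most $(K\alpha)^2$. Hence

$$\Pr\Bigl[\bigcup_hA_h\Bigr]\ge(1-o(1))\frac{(1-\varepsilon)^2\varepsilon}{(1+\varepsilon)\ln(1+\varepsilon)}\,\alpha\ln L.$$

The union is open, so the portmanteau theorem transfers this bound to large finite samples. Now let $\varepsilon\to0$. ∎

### B.2 Proof of Theorem 6.5

*Upper bound.* Condition on $\mathcal G$, take $M=L/\ln^2L$, and fix $\beta\in(\alpha,1)$. Let $E_s$ be the event that the procedure errs, $S=s$, every light $h$ satisfies $G_h$, and every heavy $h$ has $p_h>\beta$. We claim that $\Pr[E_s]\le\beta w(s)$.

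Suppose not. Fix the margins and the false-null p-values at their values for $S=s$. With probability $\beta$, draw the true-null p-values from their law given $E_s$. Otherwise set them all to 1, which is always an attainable value.

Under this new law, for $u<1$, a light p-value is at most $u$ with probability at most $\beta u\,w(s)/\Pr[E_s]\le u$. A heavy p-value always exceeds $\beta$ and is below 1 with probability at most $\beta$, so it is valid too. The false-null p-values are constant, so Definition 3.1 applies. Yet the procedure errs with probability at least $\beta>\alpha$, a contradiction.

The conditional FWER is thus at most $M\beta+\alpha+\beta\sum_sw(s)$. Let $\beta\downarrow\alpha$ and apply Lemma A.5(c) with $\ln(ML)=(2-o(1))\ln L$.

*Lower bound.* Let $n_1=K=\lfloor L/(2\ln L)\rfloor$. Take true nulls $g_1,\dots,g_K$ with probabilities $\pi_k$ defined by

$$\binom Kk\pi_k^k=(1-2/L)\alpha.$$

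Then $\pi_k\le\alpha^{1/K}\le L^{-2}$, so their total $\Pi$ satisfies $K\Pi\to0$. Spread the remaining positive-class probability equally over $K^3$ marks, each with negative-class probability zero.

The procedure rejects every mark with p-value at most $\alpha/(LK^3)$. If it rejects $j<K$ marks, it also tests $g_{K-j}$ at level $(1-1/L)\alpha$.

This procedure is independence-valid. Whichever hypotheses are true, a true-null mark is rejected with probability at most $\alpha/L$. Outside that event, $j$ equals the number $j_F$ of rejected false-null marks. Since $j_F$ is independent of the true-null p-values, testing $g_{K-j_F}$ causes an error with probability at most $(1-1/L)\alpha$.

On our instance, consider the event that $k$ positives match $g_k$ and the others match distinct marks. Its probability is at least

$$(1-2/L)\,\alpha\,(1-\Pi)^K(1-1/K)=(1-o(1))\alpha.$$

On this event, (1) shows that the procedure rejects $g_k$ with probability tending to 1 as $n_0\to\infty$. The $K$ events are disjoint, so the FWER is at least $(1-o(1))K\alpha$ for large $n_0$. ∎

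### B.3 Proof of Proposition 6.6

We first recall Algorithm 1 of [1]. Let $\kappa_t(u)$ be the number of hypotheses in $H_t$ whose smallest attainable p-value is at most $u$. Write $r_t=p_{h_t}$, with $r_0=0$ and $\delta_1=\alpha$. Tarone-SPUR rejects $h_t$ if $(r_t-r_{t-1})\kappa_t(r_t)\le\delta_t$, and then updates

$$\delta_{t+1}=\delta_t\frac{\sigma_t-r_t}{\sigma_t-r_{t-1}}+r_t,\qquad\sigma_t=\sup\{u:(u-r_{t-1})\kappa_t(u)\le\delta_t\}.$$

The source writes a maximum here. When it is not attained, our rejection rule is the more conservative reading. Replacing $\kappa_t$ by $|H_t|$ gives plain SPUR.

Since $\kappa_t\le|H_t|$, we have $\delta_t/(\sigma_t-r_{t-1})\le|H_t|$. By induction, Tarone-SPUR has at least the budget of plain SPUR at each step and makes all of its rejections.

*Construction.* Let $m$ be a large integer and put $u(\theta)=\Pr[\mathrm{Bin}(m,\theta)\ge2]$. We have $u(\theta)<\theta$ near zero and $u(3/m^2)>3/m^2$. Choosing $\theta$ just below the first positive crossing gives

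$$\theta<3/m^2,\qquad0<\theta-u(\theta)<\theta^3/6.$$

Let $n\to\infty$ with $\theta_n=n_1/n\to\theta$, and make all patterns incomparable. Take $m$ false nulls with $q^1=2/n_1$ and $q^0=(m-2)/n_0$. Take $n$ true nulls, each of probability $(\theta n)^{-2}$.

By Poisson convergence, the following events hold with probability tending to 1 as $n\to\infty$ and then $m\to\infty$.

- Some false null has exactly 2 positives and $m-2$ negatives. Each has limiting chance of order $m^{-1/2}$, independently. The p-value of this table tends to $u(\theta)$.
- Every true null has support at most 1, and at most $2\theta^{-2}$ of them occur.
- Some true null is matched by a positive transaction, and so has p-value $\theta_n$.

*The run.* On these events, only the $m$ false nulls can attain p-values below $\theta_n$. For large $m$ and $n$ we have $\delta_1\ge m\theta_n$.

Suppose $\delta_t\ge m(\theta_n-r_{t-1})$ and $r_t<\theta_n$. Then $h_t$ is rejected and $\sigma_t\ge\theta_n$, so $\delta_{t+1}\ge m(\theta_n-r_t)+r_t$. By induction, every p-value below $\theta_n$ is rejected.

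At the next step, $r_t=\theta_n$ and $\delta_t\ge r_{t-1}\ge u(\theta)-o(1)$, where $o(1)$ now refers to $n\to\infty$. Also $\kappa_t(\theta_n)\le3\theta^{-2}$. Hence, for large $n$,

$$(r_t-r_{t-1})\kappa_t(r_t)\le\theta/2+o(1)<\delta_t.$$

So this hypothesis is rejected. All others with p-value $\theta_n$ follow at no further cost, and one of them is a true null. ∎
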